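\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,latexsym}
\usepackage{enumerate}

\newtheorem{thm}{ \bf Theorem}[section]
\newtheorem{cor}[thm]{ \bf Corollary}
\newtheorem{lem}[thm]{ \bf Lemma}
\newtheorem{prop}[thm]{ \bf Proposition}
\newtheorem{rem}[thm]{ \bf Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\baselineskip=17pt

\title[A sharp return condition]
{A sharp return condition for risk-sensitive control\\ of continuous time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the risk-averse average cost problem for a nonexplosive continuous time Markov chain on a countable state space, with compact action sets and continuous data, which is irreducible under every stationary control. For bounded costs and every positive risk parameter, we prove that a stationary control is optimal among all history dependent controls under one further assumption: for each stationary control, the discounted probability of returning to a reference state, evaluated at an exponential time, has finite negative moments of all orders. This return condition replaces the Lyapunov, Doeblin and small cost hypotheses of Ghosh and Saha, and it allows transient chains. It is sharp in the following sense. Every irreducible chain with bounded rates that violates it can be turned, by splitting each state into finitely many controlled phases, into a model with bounded cost and no optimal stationary control. For unbounded nonnegative costs the Doeblin condition plays the same role. Finally, under a geometric drift condition with rate $\delta$, an optimal stationary control exists if $\theta\|c\|\le\delta$, whereas for each $\varepsilon>0$ there is a model with $\theta\|c\|\le\delta+\varepsilon$ in which no admissible control is optimal.
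\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-averse controller with parameter $\theta>0$ values a random cost $C$ at its certainty equivalent $\theta^{-1}\log\E e^{\theta C}$. When $C$ is accumulated over a long period, this quantity can be governed by trajectories of exponentially small probability. On an infinite state space such trajectories may run off to infinity even though the chain is very stable. For this reason existence theorems for the risk-sensitive average cost usually combine a strong stability hypothesis with a bound on the size of $\theta$ times the running cost. In this paper we determine how much stability is needed if no such bound is imposed.

The subject goes back to Howard and Matheson \cite{HM}. For continuous time chains on $S=\{0,1,2,\dots\}$, with bounded transition rates $\lambda_{ij}(u)$ and a bounded cost $c\ge0$, Ghosh and Saha \cite[Theorem 4.3]{GS} proved the following. Suppose that the chain is irreducible under every stationary control, that
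\begin{equation}\label{drift}
e^{-V(i)}\sum_j\lambda_{ij}(u)e^{V(j)}\le-\delta W(i)+b1_{\{0\}}(i)\quad\mbox{for all }i,u,
\end{equation}
where $V\ge0$, $W\ge1$ and $\delta>0$, and that the hitting time $\tau_0$ of $0$ satisfies the Doeblin condition
\begin{equation}\label{doeblin}
\sup_{i,\bu}\E_i^{\bu}\tau_0<\infty .
\end{equation}
If $\theta\|c\|<\delta$, then some stationary control is optimal among the stationary controls. (In \cite{GS} the function $W$ is said to be unbounded. With bounded rates, \eqref{drift} forces $W$ to be bounded, so we read the hypothesis as $W\ge1$.)

Wei and Chen \cite{WC} treated all $\theta>0$ on a finite state space. Guo and Huang \cite{GH} and Biswas and Pradhan \cite{BP} allowed a countable state space and unbounded rates and costs. The stability assumption in \cite{BP} is a drift inequality, common to all controls, whose rate is either a constant larger than $\theta\|c\|$ or a function exceeding $\theta\max_uc(\cdot,u)$ by a norm-like function. Under it they also solve the optimality equation and prove uniqueness. Near-monotone costs, for which the cost itself penalises escape, are studied in \cite{KP} and \cite{BP}. In discrete time we mention \cite{BM}, \cite{CW} and, closest to the present work, Cavazos-Cadena \cite{CC}. He obtained an optimal stationary policy for every $\theta>0$ and for costs bounded below, under irreducibility and the simultaneous Doeblin condition. The survey \cite{BB} has further references.

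We now fix the model. The state space is $S=\{0,1,2,\dots\}$, and the action set at $i$ is a compact metric space $U_i$. For $j\ne i$ we are given rates $\lambda_{ij}:U_i\to[0,\infty)$. We put $q_i(u)=-\lambda_{ii}(u)=\sum_{j\ne i}\lambda_{ij}(u)$. The running cost is $c(i,\cdot):U_i\to[0,\infty)$, and $\|c\|$ denotes its supremum over all states and actions.

An admissible control $\pi$ is a predictable process whose value $\pi_t$ is a probability measure on $U_{X_{t-}}$. The jump intensities and the cost rate $c(X_t,\pi_t)$ are obtained by integrating against $\pi_t$; see \cite{BP}, \cite{GH} for the construction of the law $\Prob_i^\pi$. Let $\cU$ be the set of admissible controls. A stationary control is an element $\bu$ of the compact metrisable space $\cU_s=\prod_iU_i$. Randomised stationary controls will always be named as such. We assume throughout:

\noindent\textbf{(B1)} The functions $\lambda_{ij}$, $q_i$ and $c(i,\cdot)$ are finite and continuous on $U_i$.

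\noindent\textbf{(B2)} The process is nonexplosive under every admissible control.

\noindent\textbf{(B3)} The chain is irreducible under every stationary control.

\noindent The rates need not be bounded. If they are, \textbf{(B2)} is automatic.

\noindent\textbf{Average Cost Problem:} For $\theta>0$ let
\[
Z_t=\exp\Bigl(\theta\int_0^tc(X_s,\pi_s)\,ds\Bigr),\qquad
J^\pi(i)=\limsup_{T\to\infty}\frac1{\theta T}\log\E_i^\pi Z_T .
\]
A control is optimal if it minimises $J^\pi(i)$ over $\cU$ for every $i$. We call $\bu\in\cU_s$ \emph{strongly optimal with value} $\rho^*\in[0,\infty]$ if for every $i$
\[
\lim_{T\to\infty}\frac1{\theta T}\log\E_i^{\bu}Z_T
=\lim_{T\to\infty}\frac1{\theta T}\log\inf_{\pi\in\cU}\E_i^\pi Z_T=\rho^* .
\]
Such a control is optimal, and it remains so if $\limsup$ is replaced by $\liminf$ in the criterion.

\noindent\textbf{The Return Condition:} Let $\tau_0=\inf\{t\ge0:X_t=0\}$. For $\bu\in\cU_s$ put
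\[
g^{\bu}(j)=\E_j^{\bu}e^{-\tau_0}\in(0,1].
\]
We say that $\bu$, or the chain it generates, satisfies the return condition if

\noindent\textbf{(R)} \quad $\displaystyle\int_0^\infty e^{-t}\,\E_0^{\bu}\bigl[g^{\bu}(X_t)^{-p}\bigr]\,dt<\infty$ \quad for every $p>0$.

\noindent Informally, it is much harder to reach the remote states than to come back from them. Jensen's inequality gives
\begin{equation}\label{jensen}
g^{\bu}(j)\ge\exp(-\E_j^{\bu}\tau_0),
\end{equation}
so \eqref{doeblin} implies \textbf{(R)}. But \textbf{(R)} does not even imply recurrence.

Our main result, Theorem \ref{main}, says that if $c$ is bounded and each stationary control satisfies \textbf{(R)}, then a strongly optimal stationary control exists for every $\theta>0$. Thus \eqref{drift}, the bound $\theta\|c\|<\delta$ and the boundedness of the rates are removed from the theorem of \cite{GS}. The Doeblin condition of \cite{GS} and \cite{CC} is weakened to \textbf{(R)}, with no uniformity in the control.

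Section 2 constructs a candidate control and a lower bound for the cost from finite truncations, without any stability assumption. Section 3 proves the main theorem. It also treats unbounded costs under a Doeblin condition, under a drift condition which includes the borderline case $\theta\|c\|=\delta$, or for positive recurrent reversible chains. Section 4 proves a converse: for chains with bounded rates, \textbf{(R)} is the weakest sufficient hypothesis that is preserved when states are split into controlled phases. Section 5 shows that under \eqref{drift} alone the constant $\delta$ cannot be increased, even if history dependent controls are allowed. Section 6 has some closing remarks.

\section{\textbf{Finite State Truncations}}

For $f:S\to[0,\infty)$ and $u\in U_i$ write
\[
\cL^uf(i)=\sum_j\lambda_{ij}(u)f(j)+\theta c(i,u)f(i),\qquad Hf(i)=\inf_{u\in U_i}\cL^uf(i).
\]
For $\bu\in\cU_s$ let $\cL^{\bu}f(i)=\cL^{\bu(i)}f(i)$. We begin with three standard facts.

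\begin{lem}\label{basic} Let $\omega\in\mathbb R$.
\begin{enumerate}[(a)]
\item If $\psi\ge0$ has finite nonempty support and $H\psi\ge\omega\psi$, then $\E_i^\pi Z_T\ge e^{\omega T}\psi(i)/\max\psi$ for all $i$, $T$ and $\pi\in\cU$.
\item If $\bu\in\cU_s$, $\varphi\ge0$ and $\cL^{\bu}\varphi\le\omega\varphi$, then $e^{-\omega t}Z_t\varphi(X_t)$ is a $\Prob_i^{\bu}$-supermartingale. If also $\inf\varphi>0$, then $\theta J^{\bu}(i)\le\omega$.
\item For a stationary control, randomised or not, whose chain is irreducible, $J^{\bu}(i)$ does not depend on $i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We may assume $\psi(i)>0$. Let $\tau$ be the exit time from the support of $\psi$. The rates and the cost are bounded before $\tau$, so Dynkin's formula gives
\[
\psi(i)\le\E_i^\pi\bigl[e^{-\omega(T\wedge\tau)}Z_{T\wedge\tau}\psi(X_{T\wedge\tau})\bigr]
=e^{-\omega T}\E_i^\pi[Z_T\psi(X_T);T<\tau].
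\]

(b) By Dynkin's formula the process stopped on leaving $\{0,\dots,n\}$ is a nonnegative supermartingale. Let $n\to\infty$, using \textbf{(B2)} and Fatou's lemma. The last assertion follows from $\E_i^{\bu}Z_T\le e^{\omega T}\varphi(i)/\inf\varphi$.

(c) Since $c\ge0$, we have $\E_i^{\bu}Z_{T+1}\ge\Prob_i^{\bu}(X_1=j)\,\E_j^{\bu}Z_T$ for all $i,j$.
\end{proof}

In the situation of (c) we simply write $J^{\bu}$. Let $D_n=\{0,\dots,n\}$, and consider the matrix
\[
A_n^{\bu}=\bigl(\lambda_{ij}(\bu(i))+\theta c(i,\bu(i))1_{\{i=j\}}\bigr)_{i,j\in D_n}.
\]
Its off-diagonal entries are nonnegative. By Perron--Frobenius theory, the largest real part $\omega_n(\bu)$ of its eigenvalues is itself an eigenvalue. It is continuous in $\bu$, nondecreasing in $n$, and at least as large as each diagonal entry. Also $\omega_n(\bu)\le\omega$ whenever $A_n^{\bu}\psi\le\omega\psi$ for a strictly positive vector $\psi$. None of this requires $A_n^{\bu}$ to be irreducible. Define
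\[
\omega(\bu)=\sup_n\omega_n(\bu),\qquad
\omega_n^*=\min_{\bu\in\cU_s}\omega_n(\bu),\qquad
\omega^*=\lim_{n\to\infty}\omega_n^*\in(-\infty,\infty].
\]
The number $\omega(\bu)$ is the generalised principal eigenvalue, in the tradition of \cite{VJ} and \cite{KM}. The use of finite truncations in the control problem follows \cite{BP}.

Choose $\bu_n$ with $\omega_n(\bu_n)=\omega_n^*$. \emph{From now on $\bu^*$ denotes any limit point of $(\bu_n)$ in $\cU_s$.}

\begin{prop}\label{super}
We have $\omega(\bu^*)=\omega^*=\min_{\bu}\omega(\bu)$. If $\omega^*<\infty$, there is $h:S\to(0,\infty)$ such that
\begin{equation}\label{ineq}
h(0)=1,\qquad Hh\le\cL^{\bu^*}h\le\omega^*h .
\end{equation}
\end{prop}

\begin{proof}
For $m\le n$ we have $\omega_m(\bu_n)\le\omega_n^*\le\omega^*$. By continuity $\omega_m(\bu^*)\le\omega^*$ for every $m$. The inequality $\omega(\bu)\ge\omega^*$ for all $\bu$ is immediate.

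Suppose $\omega^*<\infty$. The vector
\[
\varphi_n=\int_0^\infty e^{-(\omega^*+1/n)t}\,e^{tA_n^{\bu^*}}\mathbf 1\,dt
\]
is strictly positive and satisfies $A_n^{\bu^*}\varphi_n\le(\omega^*+1/n)\varphi_n$. Put $h_n=\varphi_n/\varphi_n(0)$ on $D_n$ and $h_n=0$ elsewhere. For $i\le n$,
\[
\sum_{j\ne i}\lambda_{ij}(\bu^*(i))h_n(j)\le
\Bigl(\omega^*+\frac1n+q_i(\bu^*(i))-\theta c(i,\bu^*(i))\Bigr)h_n(i).
\]
Apply this along a path of positive rates from $0$ to $j$, and along one from $j$ to $0$. It follows that, for each $j$, the numbers $h_n(j)$ are bounded and eventually bounded away from zero. A subsequence therefore converges pointwise to a positive function $h$, and Fatou's lemma gives \eqref{ineq}.
\end{proof}

Next we show that $\omega^*$ is a lower bound for the growth rate under all controls, from every initial state.

\begin{prop}\label{lower}
For every $i\in S$,
\[
\liminf_{T\to\infty}\frac1T\log\inf_{\pi\in\cU}\E_i^\pi Z_T\ge\max(\omega^*,0).
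\]
\end{prop}

\begin{proof}
The bound $0$ holds because $Z_T\ge1$. Fix $n$, and let $\mathcal C$ be the set of finitely supported $\psi\ge0$ with $H\psi\ge\omega_n^*\psi$ on $S$. Since $H$ is superadditive, $\mathcal C$ is closed under addition. Let $P$ be the union of the supports of its members. By Lemma \ref{basic}(a), it suffices to prove that $P=S$.

We first show that $P\ne\emptyset$. Identify vectors on $D_n$ with functions vanishing outside $D_n$, and let $\Delta$ be the simplex of probability vectors on $D_n$. Take $B\ge\max_{i\le n}\max_uq_i(u)$ and $\varepsilon>0$. The map
\[
\psi\mapsto(H\psi+B\psi+\varepsilon)|_{D_n}
\]
is continuous on $\Delta$, and its values are strictly positive vectors. After normalisation it has a fixed point, by Brouwer's theorem. Thus $H\psi_\varepsilon+\varepsilon=\mu_\varepsilon\psi_\varepsilon$ on $D_n$, for some $\mu_\varepsilon\in\mathbb R$ and some strictly positive $\psi_\varepsilon\in\Delta$.

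If $\bu$ attains the minimum in $H\psi_\varepsilon$, then $A_n^{\bu}\psi_\varepsilon\le\mu_\varepsilon\psi_\varepsilon$. Hence $\mu_\varepsilon\ge\omega_n^*$, and $H\psi_\varepsilon\ge\omega_n^*\psi_\varepsilon-\varepsilon$ on $D_n$. Any limit point $\psi\in\Delta$ as $\varepsilon\to0$ satisfies $H\psi\ge\omega_n^*\psi$ on $D_n$. Outside $D_n$ we have $H\psi\ge0=\omega_n^*\psi$. So $\psi\in\mathcal C$.

Now suppose that $P\ne S$. If every $i\notin P$ had an action with no transition into $P$, then $S\setminus P$ would be closed under some stationary control, contrary to \textbf{(B3)}. So there is $i\notin P$ for which the open sets $\{u:\lambda_{ij}(u)>0\}$, $j\in P$, cover $U_i$. Taking a finite subcover and adding corresponding members of $\mathcal C$, we find $\psi\in\mathcal C$ with $\psi(i)=0$ and $H\psi(i)>0$.

Let $\psi'=\psi+\varepsilon1_{\{i\}}$. For $k\ne i$ we have $H\psi'(k)\ge H\psi(k)\ge\omega_n^*\psi'(k)$. For small $\varepsilon>0$ we also have
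\[
H\psi'(i)\ge H\psi(i)-\varepsilon\max_uq_i(u)\ge\omega_n^*\varepsilon .
\]
Hence $\psi'\in\mathcal C$ and $i\in P$, a contradiction.
\end{proof}

\section{\textbf{Infinite Horizon Average Cost}}

By Proposition \ref{lower}, the control $\bu^*$ is strongly optimal, with value $\max(\omega^*,0)/\theta$, as soon as
\begin{equation}\label{goal}
\theta J^{\bu^*}\le\max(\omega^*,0).
\end{equation}
This is trivial if $\omega^*=\infty$. In general it can fail, because the function $h$ in \eqref{ineq} may tend to zero; see \cite[Section 3.1]{BB} for the same phenomenon for diffusions. The next lemma limits the decay of $h$.

\begin{lem}\label{hg}
Let $\omega^*<\infty$, let $h$ be as in \eqref{ineq}, and put $\nu=\max(\omega^*,1)$. Then $h\ge(g^{\bu^*})^\nu$.
\end{lem}

\begin{proof}
By Lemma \ref{basic}(b), optional stopping and Jensen's inequality,
\[
h(j)\ge\E_j^{\bu^*}\bigl[e^{-\omega^*\tau_0}Z_{\tau_0};\tau_0<\infty\bigr]
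\ge\E_j^{\bu^*}e^{-\nu\tau_0}\ge g^{\bu^*}(j)^\nu .\qedhere
\]
\end{proof}

We come to the main theorem.

\begin{thm}\label{main}
Assume \textbf{(B1)}--\textbf{(B3)}, and suppose that either the cost or the rates $q_i(u)$ are bounded. If every stationary control satisfies \textbf{(R)}, then for every $\theta>0$ the control $\bu^*$ is strongly optimal, with value
\[
\rho^*=\frac1\theta\lim_{n\to\infty}\ \min_{\bu\in\cU_s}\omega_n(\bu).
\]
For a given $\theta$ it is enough that $\bu^*$ satisfies \textbf{(R)}.
\end{thm}

\begin{proof}
We may assume $\omega^*<\infty$. We drop $\bu^*$ from the notation for $\E$ and $g$. The number $C=\sup_i\theta c(i,\bu^*(i))$ is finite. This is clear if $c$ is bounded. If $q_i(u)\le M$, then $C\le\omega^*+M$, because the diagonal entries of $A_n^{\bu^*}$ are at most $\omega^*$.

Fix $s\in(0,1)$. Let $p=\nu(1-s)/s$ and $m(t)=\E_0[g(X_t)^{-p}]$. By H\"older's inequality, Lemma \ref{basic}(b) and Lemma \ref{hg},
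\begin{align*}
\E_0Z_t&\le e^{sCt}\,\E_0\bigl[(Z_th(X_t))^{1-s}\,h(X_t)^{-(1-s)}\bigr]\\
&\le e^{sCt}\bigl(\E_0[Z_th(X_t)]\bigr)^{1-s}\bigl(\E_0[h(X_t)^{-(1-s)/s}]\bigr)^{s}\\
&\le e^{(sC+(1-s)\omega^*)t}\,m(t)^s .
\end{align*}
By \textbf{(R)}, the function $e^{-t}m(t)$ is integrable. So for every large $T$ there is $t\in[T,T+1]$ with $m(t)\le e^t$. Since $\E_0Z_T\le\E_0Z_t$, we obtain
\[
\theta J^{\bu^*}\le(1-s)\omega^*+s(C+1).
\]
Letting $s\to0$ gives $0\le\theta J^{\bu^*}\le\omega^*$. This proves \eqref{goal} and the formula for $\rho^*$.
\end{proof}

Condition \textbf{(R)} can be verified with a function which is only required not to grow too fast along the chain.

\begin{prop}\label{check}
Let $\bu\in\cU_s$. Suppose that $f:S\to[0,\infty)$ and $\beta>0$ satisfy
\[
\sum_j\lambda_{ij}(\bu(i))e^{f(j)}\le\beta e^{f(i)}\quad\mbox{for all }i,
\]
and that $\inf_je^{\varepsilon f(j)}g^{\bu}(j)>0$ for every $\varepsilon>0$. Then $\bu$ satisfies \textbf{(R)}.
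\end{prop}

\begin{proof}
Lemma \ref{basic}(b), applied with zero cost, gives $\E_0^{\bu}e^{f(X_t)}\le e^{f(0)+\beta t}$. Given $p$, choose $\varepsilon$ with $p\varepsilon\le\min(1,1/(2\beta))$. By Jensen's inequality,
\[
\E_0^{\bu}[g^{\bu}(X_t)^{-p}]\le C_1\bigl(\E_0^{\bu}e^{f(X_t)}\bigr)^{p\varepsilon}\le C_2e^{t/2}
\]
for some constants $C_1,C_2$.
\end{proof}

\begin{rem}\label{examples}
Suppose that the rates and the sizes of the upward jumps are bounded. Taking $f(j)=j$, we see that \textbf{(R)} holds whenever $\log g^{\bu}(j)=o(j)$. By \eqref{jensen}, this is the case if $\E_j^{\bu}\tau_0=o(j)$. It is also the case if $\log\lambda_{j0}(\bu(j))=o(j)$, since $g^{\bu}(j)\ge\lambda_{j0}(\bu(j))/(1+q_j(\bu(j)))$.

For example, take a queue with arrival rate $2$ and service rate $u\in[0,1]$, which is emptied at rate $e^{-\sqrt j}$ when it holds $j$ customers. Without emptying, its length would grow linearly and the emptying rate would be integrable in time. So the chain is transient under every stationary control, and no Doeblin or geometric drift condition holds. Nevertheless Theorem \ref{main} applies, for every $\theta>0$ and every nonnegative cost satisfying \textbf{(B1)}.
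\end{rem}

In the next theorem the rates and the cost may both be unbounded. Part (i) is a continuous time counterpart of the existence theorem of \cite{CC}. Part (ii) extends the existence assertion that \cite{BP} proves under its drift conditions. Part (iii) rests on the usual spectral bound for a symmetric Feynman--Kac semigroup.

\begin{thm}\label{unbounded}
Assume \textbf{(B1)}--\textbf{(B3)} and let $\theta>0$. Suppose that each stationary control $\bu$, or merely $\bu=\bu^*$, has at least one of the following properties:
\begin{enumerate}[(i)]
\item $\sup_j\E_j^{\bu}\tau_0<\infty$;
\item $\cL^{\bu}\widetilde V\le b1_F$ for some $\widetilde V:S\to[1,\infty)$, some finite set $F$ and some $b<\infty$;
\item the chain is positive recurrent and reversible under $\bu$.
\end{enumerate}
Then $\bu^*$ is strongly optimal, with value $\max(\omega^*,0)/\theta$.
\end{thm}

\begin{proof}
We assume $\omega^*<\infty$ and verify \eqref{goal}.

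(i) By Lemma \ref{hg} and \eqref{jensen}, $\inf h>0$. Apply Lemma \ref{basic}(b).

(ii) Let $\rho>\max(\omega^*,0)$. Choose $K>0$ with $K(\rho-\omega^*)h\ge b$ on $F$. Then $\varphi=\widetilde V+Kh\ge1$ satisfies
\[
\cL^{\bu^*}\varphi\le b1_F+K\omega^*h\le K\rho h\le\rho\varphi .
\]
Lemma \ref{basic}(b) gives $\theta J^{\bu^*}\le\rho$.

(iii) Let $\mu$ be the reversible probability measure, and let $\zeta_n$ be the exit time from $D_n$. The matrix $A_n^{\bu^*}$ is self-adjoint on $\ell^2(D_n,\mu)$, and its eigenvalues are at most $\omega^*$. By the Feynman--Kac formula and the Cauchy--Schwarz inequality,
\[
\mu(0)\,\E_0^{\bu^*}[Z_T;T<\zeta_n]
=\bigl\langle1_{\{0\}},e^{TA_n^{\bu^*}}\mathbf 1\bigr\rangle_\mu\le\mu(0)^{1/2}e^{\omega^*T}.
\]
Let $n\to\infty$.
\end{proof}

\begin{cor}\label{cor}
Assume \textbf{(B1)}--\textbf{(B3)}. A strongly optimal stationary control exists in each of the following cases:
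\begin{enumerate}[(a)]
\item \eqref{doeblin} holds, with $c\ge0$ and $\theta>0$ arbitrary;
\item \eqref{drift} holds and $\theta c(i,u)\le\delta W(i)$ for all $i,u$, as is the case when $\theta\|c\|\le\delta$;
\item the chain is a birth and death chain which is positive recurrent under each stationary control, with $c\ge0$ and $\theta>0$ arbitrary.
\end{enumerate}
\end{cor}

\begin{proof}
Use the three parts of Theorem \ref{unbounded}, with $\widetilde V=e^V$ and $F=\{0\}$ in the second.
\end{proof}

\section{\textbf{Necessity of the Return Condition}}

No stability condition can be necessary for each individual model, since a model with a single control always has an optimal one. We therefore ask which hypotheses on the motion of the chain guarantee existence whatever controlled structure is placed inside its states.

Let $Q=(Q_{jk})$ be an irreducible conservative generator on $S$ with $q_j=-Q_{jj}\le M$. A \emph{phase expansion} of $Q$ is a controlled chain on a countable set $\widehat S$, satisfying \textbf{(B1)}--\textbf{(B3)}, together with a surjection $\Pi:\widehat S\to S$ having the following properties. Each fibre is finite. The fibre over $0$ is a single state, again called $0$. Finally,
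\begin{equation}\label{lump}
\sum_{y:\,\Pi(y)=k}\lambda_{xy}(u)=Q_{\Pi(x)k}\qquad\mbox{for all }x,\ u\mbox{ and }k\ne\Pi(x).
\end{equation}
Under every control, $Y_t=\Pi(X_t)$ is then a Markov chain with generator $Q$. So the expansion inherits from $Q$ the laws of $\tau_0$, the condition \textbf{(R)}, and any drift inequality such as \eqref{drift}.

Before stating the converse we describe how costs will be estimated. Since $t\mapsto\E_x^\pi Z_t$ is nondecreasing,
\begin{equation}\label{laplace}
\theta J^\pi(x)=\inf\Bigl\{\rho:\int_0^\infty e^{-\rho t}\,\E_x^\pi Z_t\,dt<\infty\Bigr\}.
\end{equation}
Fix $\rho>0$ and a stationary control, possibly randomised. The \emph{weight} of an event $A$ decided at a stopping time $\tau$ is $\E[e^{-\rho\tau}Z_\tau;A,\ \tau<\infty]$. The \emph{weighted duration} of a random time interval $I$ is $\E\int_Ie^{-\rho t}Z_t\,dt$. A sojourn in a state $x$ with total jump rate $q(x)$ and cost $c(x)$ has weighted duration
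\begin{equation}\label{sojourn}
t(x)=\frac1{\rho+q(x)-\theta c(x)},
\end{equation}
provided the denominator is positive. It ends with a jump to $y$ with weight $\lambda_{xy}t(x)$. By the strong Markov property, weights multiply along paths.

Start at $0$ and let $\sigma$ be the time of the first return to $0$ after leaving it. Put
\[
\Phi=\E_0[e^{-\rho\sigma}Z_\sigma;\sigma<\infty],\qquad\Psi=\E_0\int_0^\sigma e^{-\rho t}Z_t\,dt .
\]
The integral in \eqref{laplace}, with $x=0$, equals $\Psi\sum_{k\ge0}\Phi^k$. Hence
\begin{equation}\label{renewal}
\Phi<1\ \mbox{ and }\ \Psi<\infty\quad\Longrightarrow\quad\theta J^{\bu}(0)\le\rho .
\end{equation}

\begin{thm}\label{converse}
Let $Q$ be an irreducible conservative generator with $q_j\le M$ for all $j$, and let $\theta>0$.
\begin{enumerate}[(a)]
\item $Q$ satisfies \textbf{(R)} if and only if every phase expansion of $Q$, with every bounded nonnegative cost, has an optimal stationary control.
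\item $Q$ satisfies $\sup_j\E_j\tau_0<\infty$ if and only if every phase expansion of $Q$, with possibly unbounded rates and with every nonnegative cost, has an optimal stationary control.
\end{enumerate}
When either condition fails, the counterexample can be taken with at most two actions in each state, and with $\inf_{\cU_s}J^{\bu}$ finite and strictly smaller than the cost of every stationary control, randomised or not. In case (a) it can also be taken with bounded rates and with $\theta\|c\|\le M+\varepsilon$, for any given $\varepsilon>0$.
\end{thm}

\begin{proof}
The ``only if'' assertions follow from Theorems \ref{main} and \ref{unbounded}(i). We suppose that the condition in (a), or in (b), fails, and construct the counterexample.

The controller will have to choose between waiting in a trap and passing through an expensive corridor. Traps further from $0$ are slightly cheaper, as in the classical risk-neutral examples of \cite[Chapter V]{Ross}. The corridors will be tuned so that they raise the growth rate of $\E Z_t$ but add little to the weight of paths returning to $0$.

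Fix $r\in(0,1/2]$ with $2r\le\varepsilon$. Let $Y$ be the chain with generator $Q$, and set
\[
g(j)=\E_je^{-\tau_0},\qquad g_r(j)=\E_je^{-r\tau_0},\qquad B_n=\{j:e^{-n-1}<g(j)\le e^{-n}\}.
\]
The sets $B_n$, $n\ge0$, partition $S$, and $0\in B_0$. Jensen's inequality and conditioning on the first jump give
\begin{equation}\label{gr}
g_r(j)\le e^{-rn}\quad(j\in B_n),\qquad\sum_{k\ne j}Q_{jk}g_r(k)=(q_j+r)g_r(j)\quad(j\ne0).
\end{equation}

\noindent\textbf{Step 1: A trigger.} We shall choose a set $\mathcal E$ of directed edges and rates $\gamma_j>0$, $j\ne0$. The chain $Y$ is \emph{armed} when it is at $0$. It stays armed while it jumps along edges in $\mathcal E$ and the trigger has not fired. While it is armed at $j\ne0$, the trigger fires at rate $\gamma_j$. Let $\xi$ be the firing time in the first excursion from $0$, with $\xi=\infty$ if there is none. For $n\ge1$ put
\[
a_n(\rho)=\E_0[e^{-\rho\xi};\ \xi<\infty,\ Y_\xi\in B_n],\qquad a_n=a_n(r).
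\]
Then $\sum_na_n\le1$. When $a_n>0$, let $L_n\ge1$ be the integer for which
\begin{equation}\label{length}
e^{rn/2}\le2^{L_n}a_n<2e^{rn/2}.
\end{equation}
We claim that $\mathcal E$, $(\gamma_j)$, an infinite set $N$ of positive integers, numbers $b_n\ge r$, and $\eta\in(0,r]$ can be chosen so that
\begin{equation}\label{tune}
a_n>0,\qquad a_n(r+\eta)\Bigl(1+\frac\eta{b_n}\Bigr)^{-L_n}\ge e^{-rn/4}a_n\qquad(n\in N).
\end{equation}

In case (a), let $\mathcal E$ contain all edges and let $\gamma_j=b_n=r$. Write $K(B)=\int_0^\infty e^{-t}\Prob_0(Y_t\in B)\,dt$. Since $2r\le1$,
\[
a_n\ge r\,\E_0\int_0^\sigma e^{-t}1_{B_n}(Y_t)\,dt=r\,(1-\E_0e^{-\sigma})\,K(B_n).
\]
The failure of \textbf{(R)} means that $\sum_ne^{pn}K(B_n)=\infty$ for some $p$. Hence there are $C<\infty$ and an infinite set $N$ with $a_n\ge e^{-Cn}$ for $n\in N$. By \eqref{length}, $L_n\le C'n$ on $N$ for some $C'$. By Jensen's inequality,
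\[
a_n(r+\eta)\ge a_n^{1+\eta/r}\ge a_ne^{-Cn\eta/r}.
\]
Also $(1+\eta/r)^{-L_n}\ge e^{-C'n\eta/r}$. So \eqref{tune} holds for any $\eta\in(0,r]$ with $(C+C')\eta\le r^2/4$.

In case (b) we have $\inf g=0$. Otherwise $\inf_j\Prob_j(\tau_0\le T)>0$ for some $T$, which would give $\sup_j\E_j\tau_0<\infty$. So infinitely many $B_n$ are nonempty. Let $\mathcal E$ be a spanning tree of $S$, directed away from $0$ and made of edges with $Q_{jk}>0$. Let $\gamma_j=r2^j$. If $0=j_0,j_1,\dots,j_k=j$ is the tree path to $j\ne0$, then
\[
\E_0[e^{-\rho\xi};\ \xi<\infty,\ Y_\xi=j]
=\frac{\gamma_j}{\rho+q_0}\prod_{l=1}^k\frac{Q_{j_{l-1}j_l}}{\rho+q_{j_l}+\gamma_{j_l}} .
\]
Raising $\rho$ from $r$ to $2r$ multiplies this by at least $\frac12\prod_{i\ge1}(1+2^{-i})^{-1}\ge1/(2e)$. Take $\eta=r$ and $b_n=rL_n$, so that $(1+\eta/b_n)^{-L_n}\ge1/e$. Then \eqref{tune} holds for all large $n$ with $B_n\ne\emptyset$. This proves the claim.

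In both cases we remove finitely many elements of $N$ to ensure that
\begin{equation}\label{small}
\frac{q_0}{q_0+r}+\frac{M+1}r\sum_{n\in N}\bigl(6e^{-rn/2}+2ne^{-rn}\bigr)<1 .
\end{equation}

\noindent\textbf{Step 2: The expansion.} Each $j\ne0$ has an armed phase $(j,\mathsf a)$ and a disarmed phase $(j,\mathsf d)$. If $j\in B_n$ with $n\in N$, it also has a trap $(j,0)$ and a corridor $(j,1),\dots,(j,L_n)$. The transitions are as follows.
\begin{itemize}
\item From each state over $j$ there is a jump to the fibre over $k\ne j$ at rate $Q_{jk}$. If $k=0$ it leads to $0$. If $k\ne0$, it leads to $(k,\mathsf a)$ when it starts from $0$ or $(j,\mathsf a)$ and $(j,k)\in\mathcal E$, and to $(k,\mathsf d)$ otherwise.
\item At rate $\gamma_j$, the state $(j,\mathsf a)$ passes to $(j,0)$ if this trap exists, and to $(j,\mathsf d)$ if it does not.
\item The trap $(j,0)$ passes to $(j,1)$ at a rate $w$ chosen by the controller. The two actions are \emph{fast}, $w=2r$, and \emph{slow}, $w=r2^{-L_n}$.
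\item For $1\le l\le L_n$, the state $(j,l)$ passes to $(j,l+1)$ at rate $2b_n$. Here $(j,L_n+1)$ means $(j,\mathsf d)$.
\end{itemize}
The cost does not depend on the action. It is given by
\[
\theta c(j,0)=q_j+r+\frac rn,\qquad\theta c(j,l)=q_j+r+b_n\quad(1\le l\le L_n),
\]
and it is zero elsewhere.

Condition \eqref{lump} holds by construction. There is no explosion, because $Y$ has bounded rates and only finitely many phase changes occur between two of its jumps. Under every stationary control, randomised or not, each state can be reached from $0$ and leads back to $0$. In case (a) the rates are bounded and $\theta\|c\|\le M+2r$.

For $\rho\ge r$, formula \eqref{sojourn} gives
\begin{equation}\label{weights}
t(j,0)=\frac1{\rho-r+w-r/n},\qquad t(j,l)=\frac1{\rho-r+b_n}\le\frac1r,
\end{equation}
the first when its denominator is positive. Each forward step from a corridor state has weight $2/(1+(\rho-r)/b_n)\le2$.

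\noindent\textbf{Step 3: The infimum is at most $r/\theta$.} Let $\mathbf v_m$ use the fast action over $B_n$ for $n<m$, and the slow action for $n\ge m$. Take $\rho=r+2r/m$. For $j\in B_n$, $n\in N$, put
\[
F_n=t(j,0)\bigl(1+w2^{L_n}/r\bigr).
\]
By \eqref{weights} and \eqref{length},
\begin{equation}\label{Fn}
a_nF_n\le\frac{3\cdot2^{L_n}a_n}r\le\frac{6e^{rn/2}}r\quad(n<m),\qquad
F_n\le\frac{2m}r\le\frac{2n}r\quad(n\ge m).
\end{equation}
Starting from $(j,0)$, the stay in the trap and the corridor has weighted duration at most $F_n$. It ends with a jump to the fibre over $k\ne j$ with weight at most $Q_{jk}F_n$, and with a jump to $(j,\mathsf d)$ with weight at most $rF_n$. After that no cost is paid until $0$ is reached. By \eqref{gr}, the weight of reaching $0$ from $(j,0)$ is therefore at most
\[
F_n(q_j+2r)g_r(j)\le(M+1)F_ne^{-rn}.
\]
The time from $(j,0)$ until $0$ is reached has weighted duration at most $(2+M/r)F_n$.

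An excursion from $0$ enters at most one trap. It enters a trap over $B_n$ with weight $a_n(\rho)\le a_n$. Excursions entering no trap have zero cost, and they contribute at most $q_0/(q_0+r)$ to $\Phi$ because of the initial sojourn at $0$. Thus \eqref{Fn} and \eqref{small} give
\[
\Phi\le\frac{q_0}{q_0+r}+(M+1)\sum_{n\in N}a_nF_ne^{-rn}<1 .
\]
Moreover
\[
\Psi\le\frac1r+\Bigl(2+\frac Mr\Bigr)\Bigl(\sum_{n\in N,\,n<m}a_nF_n+\frac{2m}r\Bigr)<\infty .
\]
By \eqref{renewal}, $\theta J^{\mathbf v_m}\le r+2r/m$.

\noindent\textbf{Step 4: Every stationary control costs more than $r/\theta$.} A stationary control $\bu$, randomised or not, fixes a rate $w_j$ at each trap $(j,0)$. Suppose first that $w_j<r/n$ for some $j\in B_n$, $n\in N$. The event of remaining in this trap gives
\[
\E^{\bu}_{(j,0)}Z_T\ge e^{(r+r/n-w_j)T}.
\]
By Lemma \ref{basic}(c), $\theta J^{\bu}>r$.

Otherwise $w_j\ge r/n$ at every trap. Take $\rho=r+\eta$. The jump from $(j,0)$ to $(j,1)$ has weight
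\[
\frac{w_j}{\eta+w_j-r/n}\ge\frac{w_j}{r+w_j}\ge\frac1{n+1}.
\]
A sojourn in $(j,\mathsf d)$ has weighted duration at least $1/(M+1)$. Count only the sojourn that follows a complete passage through a corridor during the first excursion. By \eqref{tune} and \eqref{length},
\begin{align*}
\int_0^\infty e^{-(r+\eta)t}\,\E_0^{\bu}Z_t\,dt
&\ge\frac1{M+1}\sum_{n\in N}\frac{a_n(r+\eta)}{n+1}\Bigl(\frac2{1+\eta/b_n}\Bigr)^{L_n}\\
&\ge\frac1{M+1}\sum_{n\in N}\frac{e^{rn/4}}{n+1}=\infty .
\end{align*}
By \eqref{laplace}, $\theta J^{\bu}\ge r+\eta$. Together with Step 3, this shows that $\inf_{\cU_s}J^{\bu}=r/\theta$ and that every stationary control costs strictly more.
\end{proof}

\begin{rem}
Consider a class of models with bounded rates satisfying \textbf{(B1)}--\textbf{(B3)}. Suppose it is closed under the operation of fixing a stationary control and passing to a phase expansion with bounded rates. The classes defined by \eqref{drift}, by \eqref{doeblin}, or by \textbf{(R)} for every stationary control are of this kind. By Theorems \ref{main} and \ref{converse}, all models in the class have optimal stationary controls, for all bounded costs and all $\theta>0$, if and only if \textbf{(R)} holds for every stationary control of every model in the class.

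Reversibility is not preserved by phase expansions. For a stable $M/M/1$ queue, $g(j)=z^j$ with $z<1$, while $K(\{j\})$ decays at most geometrically. So \textbf{(R)} fails. Controlled birth and death queues that are positive recurrent under each stationary control are covered by Corollary \ref{cor}(c), but some phase expansions of the $M/M/1$ queue have no optimal stationary control.
\end{rem}

\section{\textbf{Sharpness of the Small Cost Condition}}

By Corollary \ref{cor}(b), the drift condition \eqref{drift} gives an optimal stationary control whenever $\theta\|c\|\le\delta$. We now show that just above this threshold there may be no optimal control at all.

\begin{thm}\label{sharp}
Let $\theta,\delta,\varepsilon>0$. There is a model with bounded rates and at most two actions in each state, satisfying \textbf{(B1)}--\textbf{(B3)}, \eqref{drift} with $W\equiv1$, and $\theta\|c\|\le\delta+\varepsilon$, such that
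\[
J^\pi(x)>\inf_{\bu\in\cU_s}J^{\bu}\qquad\mbox{for every state $x$ and every }\pi\in\cU .
\]
\end{thm}

\begin{proof}
Put $r=\varepsilon/4$ and $\kappa=\delta+2r$. Choose $s_0\in(0,\log2]$ with $e^{s_0}<1+r/(2\delta)$. Then choose $\beta>0$ so small that
\begin{equation}\label{beta}
\frac{2\kappa\beta}{r^2}\sum_{d\ge2}e^{s_0d}\Bigl(1+\frac r{2\delta}\Bigr)^{-d}<1 .
\end{equation}

\noindent\textbf{Step 1: The model.} The state space consists of a line $\{0,1,2,\dots\}$ and a tree. A tree state is a pair $x=(d,w)$. Its depth satisfies $2^n\le d<2^{n+1}$ for some $n\ge1$, and $w\in\{0,1\}^n$ is a word with $w_1=1$. The root is $o=(2,(1))$.

On the line, $d\ge1$ jumps to $d-1$ at rate $2\delta$, and $0$ jumps to $o$ at rate $\beta$. The tree state $(d,w)$ jumps to the line state $d$ at rate $\kappa$, and it advances to depth $d+1$ at rate $r$. If $d+1<2^{n+1}$, the advance leaves $w$ unchanged. If $d+1=2^{n+1}$, the controller selects a letter $u\in\{0,1\}$. The advance then appends $u$ to $w$ with probability $1-e^{-4^n}$, and appends $1-u$ otherwise. We call the latter event an error. The rates are bounded, and \textbf{(B1)}--\textbf{(B3)} hold.

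Let $e^V=2^d$ at the line state $d$, and $e^V=(\kappa/r)2^d$ at tree states of depth $d$. The left side of \eqref{drift} equals $2\delta(\frac12-1)=-\delta$ at line states $d\ge1$. It equals $r+\kappa(r/\kappa-1)=-\delta$ on the tree, and it is finite at $0$. So \eqref{drift} holds with $W\equiv1$.

Let $|w|\ge1$ be the number of ones in $w$. Define
\[
\ell(w)=\begin{cases}s_0,&w_n=1,\\ s_0/|w|,&w_n=0,\end{cases}
\qquad G(d,w)=\ell(w)\min(d-2^n,\,2^{n+1}-d).
\]
For a tree state $x$ let $s(x)=G(y)-G(x)$, where $y$ is a child of $x$. This is well defined, because $G$ vanishes at both children when there are two. We have $|s(x)|\le s_0$ and $0\le G(d,w)\le s_0d$. The cost is zero on the line, and on the tree
\[
\theta c(x)=\kappa+2r-re^{-s(x)}\in[0,\delta+\varepsilon].
\]

\noindent\textbf{Step 2: The infimum is at most $r/\theta$.} Let $\mathbf v_m$ select the letter $1$ exactly when $|w|<m$. Let $(x_d)_{d\ge2}$ be the path in the tree obtained from $o$ by successive advances under $\mathbf v_m$.

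Suppose $2^n\le d<2^{n+1}$ with $n\ge m+2$. If none of the last $m+1$ letters of $x_d$ was an error, then the word had at least $m$ ones before its last letter was appended. In that case the last letter is $0$ and $\ell(w)\le s_0/m$. Therefore
\[
\E e^{G(x_d)}\le e^{s_0d/m}+(m+1)\exp(s_0d-4^{n-m-1}).
\]
Since $4^n\ge d^2/4$, there is $C_m$ such that $\E e^{G(x_d)}\le C_me^{s_0d/m}$ for all $d$.

Take $\rho=r+\eta$ with $\eta>0$. By \eqref{sojourn}, a tree state has $t(x)=1/(\eta+re^{-s(x)})\le2/r$. An advance from $x$ has weight
\[
r\,t(x)\le\frac{e^{s(x)}}{1+\eta/(2r)}.
\]
So the weight of advancing from $o$ to depth $d$ is at most $(1+\eta/(2r))^{2-d}\,\E e^{G(x_d)}$, and in particular at most $e^{s_0d}$.

The jump from $0$ to $o$ has weight at most $\beta/r$. A jump from the tree to the line has weight at most $2\kappa/r$. The descent from $d$ to $0$ has weight at most $(1+r/(2\delta))^{-d}$ and weighted duration at most $1/r$. Hence $\Phi<1$ by \eqref{beta}, and
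\[
\Psi\le\frac1r+\frac{2\beta}{r^2}\Bigl(1+\frac\kappa r\Bigr)C_m\sum_{d\ge2}\Bigl(1+\frac\eta{2r}\Bigr)^{2-d}e^{s_0d/m}.
\]
This is finite for large $m$. By \eqref{renewal}, $\inf_{\cU_s}\theta J^{\bu}\le r+\eta$ for every $\eta>0$.

\noindent\textbf{Step 3: Every admissible control costs more than $r/\theta$.} Let $\pi\in\cU$, and let $x$ be a tree state. Let $\widetilde\Prob$ be the law of the process that starts at $x$, never jumps to the line, and advances at rate $re^{-s(X_{t-})}$. Its letters are selected by the same rule $\pi$, with the same error probabilities.

Consider a path that stays in the tree up to time $t$ and makes $k$ advances. Let $p_1,\dots,p_k$ be the conditional probabilities of their destinations. Under $\Prob_x^\pi$ this path has density $e^{-(\kappa+r)t}\prod_l(rp_l)$ with respect to its jump times. Multiplying by $e^{-rt}Z_t$ gives
\[
\exp\Bigl(-\int_0^tre^{-s(X_v)}dv\Bigr)\prod_l(rp_l).
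\]
This is $e^{G(X_t)-G(x)}$ times the density of the same path under $\widetilde\Prob$. Consequently
\begin{equation}\label{twist}
\int_0^\infty e^{-(r+\eta)t}\,\E_x^\pi Z_t\,dt\ge e^{-G(x)}\,\widetilde\E\int_0^\infty e^{-\eta t+G(X_t)}\,dt .
\end{equation}

Under $\widetilde\Prob$ the holding times are independent standard exponential variables divided by numbers in $[r/2,2r]$. By the Borel--Cantelli lemma and the law of large numbers, almost surely and for all large $d$, the holding time at depth $d$ is at least $d^{-2}$ and ends before time $3d/r$.

On every infinite path in the tree, either infinitely many letters equal $1$ or $|w|$ stays bounded. In both cases $\limsup\ell(w)>0$ along the path. At depth $d=3\cdot2^{n-1}$ we have $G(d,w)=\ell(w)d/3$. For large $n$, the sojourn at this depth contributes at least
\[
d^{-2}\exp\bigl(\ell(w)d/3-3\eta d/r\bigr)
\]
to the integral on the right of \eqref{twist}. So almost surely that integral diverges for all sufficiently small $\eta>0$. There is then a deterministic $\eta>0$ for which it diverges with positive probability. For this $\eta$ the left side of \eqref{twist} is infinite, and \eqref{laplace} gives $\theta J^\pi(x)\ge r+\eta$.

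Finally let $x$ be on the line. The process reaches $o$ almost surely. Given the history up to that time, the continuation of $\pi$ is an admissible control. By the case just treated, the corresponding integral from $o$ is infinite for $\eta=1/k$, where the integer $k$ depends on the history. Some fixed $k$ works on an event of positive probability. So again $\theta J^\pi(x)>r$.
\end{proof}

\section{\textbf{Conclusion}}

Under \textbf{(B1)}--\textbf{(B3)}, and for bounded costs or bounded rates, the return condition \textbf{(R)} yields a strongly optimal stationary control for every $\theta>0$. Both this control and the optimal value are limits of solutions of finite eigenvalue problems. For chains with bounded rates, and among hypotheses preserved by phase expansions, \textbf{(R)} is exactly what bounded costs require and the Doeblin condition is exactly what arbitrary nonnegative costs require. Under the drift condition \eqref{drift} alone, the range $\theta\|c\|\le\delta$ cannot be enlarged.

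Our method produces the optimality inequality \eqref{ineq}, and we make no claim about the optimality equation. In discrete time the inequality can be strict even under the Doeblin condition \cite{CC}. It would be of interest to find a rate for the convergence $\omega_n^*\to\omega^*$ under a quantitative form of \textbf{(R)}.

\end{document}
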